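# When Time-Invariant Mini-Batch Algorithms Are Optimal on High Dimensional Noiseless Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast any algorithm can solve a noiseless least squares problem when each step returns the gradient on a fresh random fraction $\zeta$ of the samples. The data are delocalized and randomly rotated, and the dimension tends to infinity before the number of steps $T$. The nonzero limiting spectrum is a finite union of intervals away from zero, on which the spectral measures of the data and the target obey a mild lower bound. We prove that every algorithm, however adaptive or nonlinear, has loss at least $cT^{-4}e^{-2R(\zeta)T}$, where $R(\zeta)$ comes from a planar obstacle problem. If the spectrum is one interval, a linear method with time-invariant coefficients has limiting loss at most $Ce^{-2R(\zeta)T}$, so $R(\zeta)$ is the exact optimal rate for every $\zeta\in(0,1)$. If the spectrum has a gap, cyclic step sizes beat every time-invariant method for $\zeta$ near 1. For two clusters a large factor $\kappa$ apart, a periodic method is faster by a factor of order at least $\log\kappa$ at every $\zeta$.

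## 1. Main

Large finite sums

$$\min_{\boldsymbol x\in\mathbb R^d}\ \sum_{i=1}^n f_i(\boldsymbol x)\tag{1}$$

are usually minimized with gradients of random batches of terms. For quadratic objectives and full gradients, the limits of first order optimization are classical. Chebyshev polynomials give the best linear rate when the spectrum fills an interval, and adaptivity does not improve it [13]. The heavy-ball method attains this rate with coefficients that never change [15, 18].

Less is known for mini-batches. The lower bounds in [9, 11, 12] concern particular momentum schemes, and those in [17] are worst-case over a function class. Like the upper bounds in [4], they locate the rate only up to constant factors. The authors of [1] show that, in high dimensions, the loss of each mini-batch method with prescribed coefficients follows a discrete Volterra equation. They propose using this equation to choose batch sizes and hyperparameters.

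This article determines how far that optimization can go when the spectrum is an interval. It also shows that nothing is gained in rate by leaving their class of methods, and that the absence of gaps is exactly what makes time-invariant coefficients optimal at all batch fractions.

**Notation.** Vectors and matrices are bold. The unit disc is $\mathbb D$, the Riemann sphere is $\widehat{\mathbb C}$, and $\|\sum_kF_ky^k\|_{H^2}^2=\sum_k|F_k|^2$. The positive Green function of a domain $D$ is $\mathcal G_D$. Constants $c,C$ may change from line to line.

### 1.1. Formal Setup and Assumptions

For $\boldsymbol A\in\mathbb R^{n\times d}$ and $\boldsymbol b\in\mathbb R^n$, set

$$\mathcal L(\boldsymbol x)=\tfrac12\|\boldsymbol{Ax}-\boldsymbol b\|^2,\qquad \boldsymbol G=\boldsymbol{AA}^T .$$

We omit the ridge term of [1], since it keeps the sampling noise from vanishing at the minimizer. Fix the *batch fraction* $\zeta\in(0,1)$ and put $\gamma=(1-\zeta)/\zeta$. A query at $\boldsymbol x_t$ returns

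$$\boldsymbol g_t=\boldsymbol A^T\boldsymbol P_t(\boldsymbol{Ax}_t-\boldsymbol b),\tag{2}$$

where $\boldsymbol P_t$ projects onto $\lfloor\zeta n\rfloor$ uniformly chosen coordinates. The batch is drawn afresh after $\boldsymbol x_t$ is chosen.

**Assumptions on Data.** We consider a sequence of problems with $n\to\infty$.

**Assumption 1 (Delocalization)** *The norms $\|\boldsymbol A\|$ and $\|\boldsymbol b\|$ are bounded, and there are measures $\mu,\nu$ such that for every polynomial $q$,*

$$\max_i\Big|q(\boldsymbol G)_{ii}-\int q\,d\mu\Big|\to0,\qquad \|q(\boldsymbol G)\boldsymbol b\|_\infty\to0,\qquad \tfrac12\boldsymbol b^Tq(\boldsymbol G)\boldsymbol b\to\int q\,d\nu .$$

When the spectral measures converge, this follows from Assumptions 1 and 3 of [1] by Cauchy's formula. We call $\Sigma=\operatorname{supp}\mu\setminus\{0\}$ the *spectrum*. Assumption 2 in the appendix requires that $\Sigma$ be a finite union of intervals in $(0,\infty)$, that $\nu$ live on $\Sigma$, and that neither measure be too thin there. Square-root edges are allowed.

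**Definition 1 (Gradient-based and time-invariant methods)** As in [1], a *gradient-based method* has deterministic real coefficients $c_{k,j}$ and iterates

$$\boldsymbol x_{k+1}=\boldsymbol x_0+\sum_{j=0}^kc_{k,j}\boldsymbol g_j .$$

We take $\boldsymbol x_0=\boldsymbol 0$. The method is *time-invariant* if $c_{k,j}$ depends only on $k-j$.

Constant-parameter SGD, heavy ball and Nesterov momentum are time-invariant, and unbounded memory is permitted. Let $\boldsymbol C$ be the strictly lower triangular matrix with $C_{tj}=-\zeta c_{t-1,j}$. Put $\boldsymbol S(\lambda)=(\boldsymbol I+\lambda\boldsymbol C)^{-1}$ and $p_t=\sum_{j\le t}S_{tj}$. The Volterra equation of [1] then reads

$$\Psi(t)=\int p_t^2\,d\nu+\gamma\sum_{j<t}\Big(\int S_{tj}^2\,d\mu\Big)\Psi(j).\tag{3}$$

We check in Proposition 2.2 that $\mathcal L(\boldsymbol x_t)\to\Psi(t)$ in probability in our setting. The *rate* of the method is $\liminf_{t\to\infty}-\frac1{2t}\log\Psi(t)$.

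**Definition 2 (Oracle algorithm)** An *oracle algorithm* is run on the data $(\boldsymbol{AQ},\boldsymbol b)$, where $\boldsymbol Q$ is a hidden Haar orthogonal matrix. It chooses each $\boldsymbol x_t$ as a measurable function of a random seed and of the earlier batches and gradients. This function may depend on $n$, $\boldsymbol A$, $\boldsymbol b$ and the horizon $T$. The loss is that of the rotated problem.

The rotation does not affect the loss of a gradient-based method. Definition 2 also covers adaptive step sizes, Adam, and preconditioners built from past gradients. It excludes methods that choose or reuse batches, or that see the gradients of individual samples.

### 1.2. Main Theorem and Applications

The rate is determined by the function

$$U(z)=\int_\Sigma\frac{\lambda^2}{|z-\lambda|^2}\,d\mu(\lambda).$$

For $s>0$, let $V_s\ge0$ solve the obstacle problem $\Delta V_s=\mathbf 1_{\{V_s>0\}}\Delta U-2\pi s\delta_0$ on $\widehat{\mathbb C}$ (Definition 5). Set

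$$R(\zeta)=\inf_{s>0}\frac1s\Big(\frac{\zeta}{1-\zeta}+V_s(\infty)\Big).\tag{4}$$

The formal version of the following result is Theorem 7.

**Theorem 3 ((Informal) Optimality of Time-Invariant Methods)** *Suppose Assumptions 1 and 2 hold, and let $n\to\infty$ with $T$ fixed.*

*(a) Every oracle algorithm has $\mathcal L(\boldsymbol x_T)\ge cT^{-4}e^{-2R(\zeta)T}$ with probability tending to one.*

*(b) If $\Sigma$ is an interval, then for each $\zeta\in(0,1)$ a time-invariant method has $\Psi(T)\le Ce^{-2R(\zeta)T}$ for all $T$.*

*(c) If $\Sigma$ is not an interval, then for $\zeta$ near 1, SGD with cyclic step sizes has a strictly larger rate than every time-invariant method.*

**Interpretation of Main Theorem.** For an interval spectrum, the high-dimensional query complexity of reaching loss $\varepsilon$ is

$$\frac{\log(1/\varepsilon)}{2R(\zeta)}+O(\log\log(1/\varepsilon)).$$

The sets $\{V_s>0\}$ form a Hele-Shaw flow injected at the origin, and the optimal coefficients are read from the Riemann map of one of them. For heavy ball, [11] shows that the benefit of larger batches saturates up to constants. The exact optimal rate for an interval is strictly increasing in $\zeta$, and it approaches the Chebyshev rate only as $\zeta\to1$. With gaps, (a) remains valid, but we do not determine the exact optimum.

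Several ingredients come from earlier work. Describing time-invariant methods by conformal maps goes back to semi-iterative methods [14]. Yarotsky [19] developed this for SGD and expressed the total noise by Parseval's identity. Random rotations are a standard way to reduce adaptive algorithms to span methods; see [2]. Our reflection argument is of the kind used in [6], and simple connectivity of Hele-Shaw domains on negatively curved surfaces is due to [7]. Part (c) perturbs a deterministic effect: gaps improve polynomial methods [3, 5], and periodic controllers can beat time-invariant ones [8].

The step that makes the lower bound sharp is Proposition 2.3. It closes a time-varying method into a loop by a rank-one perturbation and then applies Schur's eigenvalue inequality.

#### 1.2.1. GAUSSIAN DATA

As an illustration, let $\boldsymbol A$ have independent $N(0,1/d)$ entries with $d/n\to\phi\in(0,\infty)\setminus\{1\}$. Let $\boldsymbol b=\boldsymbol{Ax}_*$ with $\boldsymbol x_*\sim N(0,\boldsymbol I/n)$ independent of $\boldsymbol A$. Then $\mu$ is a Marchenko–Pastur law and $d\nu=\frac\lambda2\,d\mu$. Section 2.5 evaluates (4) as

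$$R(\zeta)=\tfrac12\,\big|\log(1-\zeta+\zeta/\phi)\big|.\tag{5}$$

#### 1.2.2. TWO SEPARATED CLUSTERS

With a wide gap, time invariance is costly at every batch fraction.

**Theorem 4** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, let $\mu=\frac12\mathrm{Unif}[1,2]+\frac12\mathrm{Unif}[\kappa,2\kappa]$, and let $\nu$ satisfy Assumption 2. For every $\zeta\in(0,1)$, each time-invariant method has rate at most $C\zeta/\log^2\kappa$, and some periodic gradient-based method has rate at least $c\zeta/\log\kappa$.*

## 2. Appendix

### 2.1. Deferred Definitions

Let $X=\widehat{\mathbb C}\setminus\Sigma$. The function $U$ is smooth on $X$, with $U(\infty)=0$. We regard Laplacians as measures, so that they are conformally invariant. The measure $m=\Delta U$ has density

$$4\int_\Sigma\frac{\lambda^2\,d\mu}{|z-\lambda|^4}\ \text{ in the coordinate }z,\qquad 4\int_\Sigma\frac{\lambda^{-2}\,d\mu}{|u-1/\lambda|^4}\ \text{ in the coordinate }u=1/z.\tag{6}$$

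**Definition 5** For $s>0$, $V_s:\widehat{\mathbb C}\setminus\{0\}\to[0,\infty)$ is the continuous function that vanishes near $\Sigma$ and satisfies, in distributions on $\widehat{\mathbb C}$,

$$\Delta V_s=\mathbf 1_{\{V_s>0\}}\,m-2\pi s\,\delta_0 .$$

In particular, $V_s+s\log|z|$ extends continuously to $0$. Set $\Omega_s=\{V_s>0\}\cup\{0\}$.

**Definition 6** Let $\boldsymbol C$ be a real strictly lower triangular matrix indexed by $0,\dots,T$, and let $\boldsymbol\theta\in\mathbb R^{T+1}$. Put $\boldsymbol S=(\boldsymbol I+\lambda\boldsymbol C)^{-1}$ and $\boldsymbol q=\boldsymbol{S\theta}$. The pair $(\boldsymbol\theta,\boldsymbol C)$ is *admissible* if

$$\int q_t^2\,d\nu+\gamma\sum_{j<t}\int S_{tj}^2\,d\mu\le1\qquad(0\le t\le T).\tag{7}$$

### 2.2. Deferred Assumptions

**Assumption 2 (Spectrum and target)** *The set $\Sigma$ is a nonempty finite union of compact intervals of positive length in $(0,\infty)$. The measure $\nu$ is supported on $\Sigma$. For some $c>0$, we have $\nu\ge c\mu$ on $\Sigma$ and*

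$$\mu([x-\epsilon,x+\epsilon])\ge c\epsilon^2\qquad(x\in\Sigma,\ 0<\epsilon<1).$$

Let $q$ be a polynomial of degree at most $T$, with $T\ge1$. By Markov's inequality for derivatives, $|q|\ge\frac12\max_\Sigma|q|$ on the part of $\Sigma$ within $cT^{-2}$ of a maximizer. Hence, with $\Lambda_T=CT^4$,

$$\max_\Sigma q^2\le\Lambda_T\min\Big\{\int q^2d\mu,\ \int q^2d\nu\Big\}.\tag{8}$$

### 2.3. Main Theorem and Proof

**Theorem 7 ((Formal) Optimality of Time-Invariant Methods)** *Suppose Assumptions 1 and 2 hold.*

*(a) There is $c=c(\mu,\nu)>0$ such that for all $\zeta\in(0,1)$, all $T\ge1$, and every sequence of oracle algorithms,*

$$\lim_{n\to\infty}\Pr\big[\mathcal L(\boldsymbol x_T)\ge cT^{-4}e^{-2R(\zeta)T}\big]=1 .$$

*(b) Let $\Sigma=[\lambda_-,\lambda_+]$. For each $\zeta\in(0,1)$ there are a time-invariant method and a constant $C$ with $\Psi(t)\le Ce^{-2R(\zeta)t}$ for all $t$. The function $R$ is strictly increasing, and*

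$$\lim_{\zeta\to1}R(\zeta)=\log\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}.$$

*(c) Suppose $\Sigma$ is not an interval. There is $\zeta_0<1$ such that for each $\zeta\in(\zeta_0,1)$, SGD with some periodic positive step sizes has a rate exceeding the supremum of the rates of time-invariant methods.*

The proof uses four propositions, which are proved afterwards. When $\infty\in\Omega_s$, define

$$r(s)=\mathcal G_{\Omega_s}(0,\infty),\qquad E(s)=\frac1{2\pi}\int_{\Omega_s}\mathcal G_{\Omega_s}(\cdot,\infty)\,dm .$$

Otherwise set $r(s)=E(s)=0$.

**Proposition 2.1 (Geometry of the flow)** *The function $V_s$ exists and is unique, and $\Omega_s$ is connected and symmetric under conjugation. If $\Sigma$ is an interval, then $\Omega_s$ is simply connected and*

$$V_s(\infty)=s\,r(s)-E(s).\tag{9}$$

*In that case $E$ is continuous, $E(0+)=0$, $E(\infty)=\infty$, and $r(s)\to\mathcal G_X(0,\infty)$ as $s\to\infty$.*

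**Proposition 2.2 (Reduction to admissible pairs)** *For a gradient-based method, $\mathcal L(\boldsymbol x_t)\to\Psi(t)$ in probability. For any sequence of oracle algorithms, there is a tight sequence of random pairs $(\boldsymbol\theta,\boldsymbol C)$ such that $\theta_T=\mathcal L(\boldsymbol x_T)^{-1/2}$ with probability tending to one, and every subsequential limit in law is almost surely admissible.*

**Proposition 2.3 (Key inequality)** *Every admissible pair satisfies $\theta_T^2\le\Lambda_Te^{2R(\zeta)T}$.*

For $\rho\in(0,1)$, call a holomorphic map $f:\mathbb D\to X$ a *$\rho$-disc* if

$$f(0)=\infty,\qquad f(\rho)=0,\qquad \int_\Sigma\Big\|\frac{\lambda}{f-\lambda}\Big\|_{H^2}^2d\mu(\lambda)\le\frac1\gamma .\tag{10}$$

**Proposition 2.4 (Time-invariant methods and discs)** *If a time-invariant method has rate at least $\log(1/\rho)$, then a $\rho$-disc exists. Conversely, suppose a $\rho$-disc commutes with conjugation and omits a neighborhood of $\Sigma$. Then some time-invariant method has $\Psi(t)\le C\rho^{2t}$ for all $t$.*

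**Proof [Theorem 7]** (a) Propositions 2.2 and 2.3 and the portmanteau theorem give $\Pr[\theta_T^2\ge2\Lambda_Te^{2R(\zeta)T}]\to0$, which is the claim.

(b) By Proposition 2.1, choose $s$ with $E(s)=1/\gamma$. Let $f:\mathbb D\to\Omega_s$ be the Riemann map with $f(0)=\infty$ and $\rho=f^{-1}(0)>0$. Then $\rho=e^{-r(s)}$, and $f$ commutes with conjugation by uniqueness.

For holomorphic $F$ with $F(0)=0$, we have $\|F\|_{H^2}^2=\frac1{2\pi}\int_{\mathbb D}\log(1/|y|)\,\Delta|F|^2$. By conformal invariance, the integral in (10) therefore equals $E(s)$. So $f$ is a $\rho$-disc, and Proposition 2.4 gives a method with $\Psi(t)\le Ce^{-2r(s)t}$. By (4) and (9), $R(\zeta)\le r(s)$, which proves the upper bound. Part (a) then forces $R(\zeta)=r(s)$.

Since $\Omega_s$ omits a neighborhood of $\Sigma$, we have $r(s)<\mathcal G_X(0,\infty)$. Letting $s\to\infty$ shows that $R(\zeta)\to\mathcal G_X(0,\infty)$ as $\zeta\to1$, and this is the stated logarithm. By (4), $R$ is a nondecreasing concave function of $1/\gamma$. It never attains its limit, so it is strictly increasing.

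(c) Let $\Pi:\mathbb D\to X$ be the universal covering map with $\Pi(0)=\infty$. Since $X$ is not simply connected, $\Pi^{-1}(0)$ contains a point $y_1$ of least modulus and another point $y_2$. A $\rho$-disc lifts to a self-map of $\mathbb D$ that fixes $0$ and sends $\rho$ into $\Pi^{-1}(0)$. The Schwarz lemma gives $\rho\ge|y_1|$. Thus all time-invariant rates are at most $\log(1/|y_1|)$, for every $\zeta$.

The function $\mathcal G_X(\Pi(\cdot),0)$ is positive and superharmonic, with logarithmic poles at $y_1$ and $y_2$. It therefore dominates $\mathcal G_{\mathbb D}(\cdot,y_1)+\mathcal G_{\mathbb D}(\cdot,y_2)$. Evaluating at $0$ gives

$$\mathcal G_X(0,\infty)>\log(1/|y_1|).$$

If $\lambda_1,\dots,\lambda_N$ are Fekete points of $\Sigma$ and $p(\lambda)=\prod_k(1-\lambda/\lambda_k)$, then $\max_\Sigma|p|^{1/N}\to e^{-\mathcal G_X(0,\infty)}$ [16, Section 5.5]. Fix $N$ with $\max_\Sigma|p|<|y_1|^N$.

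The measure $\nu_t=p_t^2\nu+\gamma\sum_{j<t}\Psi(j)S_{tj}^2\mu$ has mass $\Psi(t)$. It is supported on $\Sigma$, because $S_{tj}(0)=0$ for $j<t$. Suppose a method queries the point $\boldsymbol x_t$ a total of $M$ times and then moves by $-\eta/\zeta$ times the average gradient. This multiplies $p_t$ and the earlier $S_{tj}$ by $1-\eta\lambda$, and it creates $M$ new entries equal to $-\eta\lambda/M$. Hence

$$\nu_{t+M}=(1-\eta\lambda)^2\nu_t+\frac\gamma M\,\eta^2\lambda^2\,\Psi(t)\,\mu .\tag{11}$$

Take $M=1$ and cycle through $\eta=1/\lambda_1,\dots,1/\lambda_N$. For $\gamma\le1$, each period multiplies $\Psi$ by at most $\max_\Sigma p^2+C_N\gamma$, and the growth within a period is bounded. For small $\gamma$ this factor is less than $|y_1|^{2N}$. ∎

#### 2.3.1. PROOF OF PROPOSITION 2.1

*Comparison.* Suppose $\bar V\ge0$ is continuous off $0$ and satisfies $\Delta\bar V\le m-2\pi s\delta_0$ on $\Omega_s$. Then $V_s-\bar V$ is subharmonic on $\Omega_s$ with nonpositive boundary values, so $V_s\le\bar V$. This gives uniqueness, and hence symmetry. It also gives

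$$V_s\le V_{s'}\le V_s+(s'-s)\,\mathcal G_X(\cdot,0)\qquad(s<s').\tag{12}$$

By the maximum principle, every component of $\Omega_s$ contains $0$, so $\Omega_s$ is connected. Since $\Delta V_s$ has total mass zero,

$$m(\Omega_s)=2\pi s.\tag{13}$$

*Existence.* Take a smooth cutoff $0\le\chi\le1$ that vanishes where $\operatorname{dist}(z,\Sigma)\le\epsilon$, equals one where this distance is at least $3\epsilon$, and has $|\nabla^k\chi|\le C\epsilon^{-k}$ for $k=1,2$. Put $\bar V=s\chi\,\mathcal G_X(\cdot,0)$.

The Green function tends to zero at $\Sigma$. By the gradient estimate for harmonic functions, $\Delta\bar V=o(\epsilon^{-2})$ in the transition region. There the density of $m$ is at least $c\epsilon^{-2}$, by (6) and Assumption 2. Thus $\Delta\bar V\le m-2\pi s\delta_0$ on $X$ for small $\epsilon$.

We use the following classical result [10, Chapter IV]. Let $D$ be a smooth bounded planar domain, and let $\psi$ be smooth on $\overline D$ with $\psi\le0$ on $\partial D$. Then there is a superharmonic $P\in\bigcap_{p<\infty}W^{2,p}(D)$ with $P=0$ on $\partial D$, $P\ge\psi$, and $\Delta P=\mathbf 1_{\{P=\psi\}}\Delta\psi$ almost everywhere.

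Let $D$ be the sphere with smooth closed neighborhoods of the components of $\Sigma$ removed, each within distance $\epsilon/2$ of $\Sigma$. A Möbius map makes $D$ bounded. Solve $\Delta\Phi=m-2\pi s\delta_0$ in $D$ with zero boundary values. Take $\psi=-\Phi$, modified near $0$, where it is negative, to be smooth and still negative.

Since $P\ge0$, the function $V=\Phi+P$ is nonnegative and solves the equation of Definition 5 in $D$. Comparison gives $V\le\bar V$. So $V$ vanishes near $\partial D$, and we extend it by zero.

*Exhaustion.* Let $D\ni0$ be a smooth domain with closure in $X$. The function $V_s-U-s\mathcal G_D(\cdot,0)$ is superharmonic in $D$, so $V_s\ge s\mathcal G_D(\cdot,0)-\max_{\overline D}U$. Therefore $\Omega_s\uparrow X$ as $s\to\infty$.

*Simple connectivity.* From now on $\Sigma$ is an interval. Work in the coordinate $u=1/z$, write $V$ for $V_s$, and let $J=\{1/\lambda:\lambda\in\Sigma\}$. The set $K_s=\{V=0\}$ is compact and contains a neighborhood of $J$. We claim that

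$$V(u')\le V(u)\quad\text{whenever }|u'-x|\le|u-x|\text{ for all }x\in J.\tag{14}$$

Let $H$ be an open half-plane disjoint from $J$, and let $u^*$ denote reflection in $\partial H$. The function $V(u^*)-V(u)$ vanishes on $\partial H$. It tends to zero at infinity, because $V-s\log|u|$ has a limit there. For $u\in H$, the density (6) is at least as large at $u^*$ as at $u$. Wherever $V(u^*)>V(u)$ we have $V(u^*)>0$, so the difference is subharmonic there. The maximum principle gives $V(u^*)\le V(u)$ on $H$. Taking $\partial H$ to be the perpendicular bisector of $u$ and $u'$ proves (14).

Let $u\in K_s\setminus J$, and let $x_0$ be its nearest point in $J$. Since $J$ is convex, each point of the segment $[x_0,u)$ is strictly closer than $u$ to every point of $J$. By (14), this segment lies in the interior of $K_s$. So $K_s$ is connected and $\Omega_s$ is simply connected. Green's representation of $V_s$ in $\Omega_s$ now gives (9).

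*Continuity.* Let $\Gamma_s$ be $\mathcal G_{\Omega_s}(\cdot,0)$ in the coordinate $u$, extended by zero on $K_s$. It is continuous and subharmonic on $\mathbb C$, and $r(s)=\Gamma_s(0)$. By (12), $\Omega_{s'}\uparrow\Omega_s$ as $s'\uparrow s$. Green functions converge under increasing unions [16, Theorem 4.4.6], so $r$ is left continuous. For the same reason, $r(s)\to\mathcal G_X(0,\infty)$ as $s\to\infty$.

As $s'\downarrow s$, the functions $\Gamma_{s'}$ decrease to a subharmonic function $\Gamma\ge\Gamma_s$. By (13) and the positivity of (6), $\Gamma=0$ almost everywhere on $K_s$. The sub-mean inequality then gives $\Gamma=0$ in the interior of $K_s$.

The value of a subharmonic function at the end of a segment equals its upper limit along that segment [16, Theorem 3.8.3]. The segments $[x_0,u)$ above therefore give $\Gamma=0$ on all of $K_s$. Off $K_s$, the function $\Gamma-\Gamma_s$ is subharmonic and bounded near infinity, with nonpositive upper limits at $\partial K_s$. Hence $\Gamma=\Gamma_s$, and $r$ is right continuous.

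By (9) and (12), $E$ is continuous. Also $E(s)\le s\,\mathcal G_X(0,\infty)$, so $E(0+)=0$. Finally, monotone convergence gives

$$E(\infty)=\frac1{2\pi}\int_X\mathcal G_X(\cdot,\infty)\,dm=\infty .$$

Indeed, $\mathcal G_X(z,\infty)\ge c|\operatorname{Im}z|$ near $\Sigma$, and $|\operatorname{Im}z|\,|z-\lambda|^{-4}$ is not integrable near any $\lambda\in\Sigma$. ∎

#### 2.3.2. PROOF OF PROPOSITION 2.2

Call a finite family of random vectors $\boldsymbol e_a\in\mathbb R^n$ *flat*, with measures $\mu_a$, if for every polynomial $q$, in probability,

$$\|q(\boldsymbol G)\boldsymbol e_a\|_\infty\to0,\qquad \tfrac12\boldsymbol e_a^Tq(\boldsymbol G)\boldsymbol e_{a'}\to\mathbf 1_{\{a=a'\}}\int q\,d\mu_a .$$

By Assumption 1, $\{\boldsymbol b\}$ is flat with measure $\nu$.

**Lemma 8** *A flat family remains flat when either of the following vectors is added.*

*(i) The vector $\boldsymbol{Ah}$, with measure $\lambda\,d\mu$, where $\boldsymbol h\sim N(0,2\boldsymbol I_d/n)$ is independent of the family.*

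*(ii) The vector $\boldsymbol\xi=(\boldsymbol P/\zeta-\boldsymbol I)\boldsymbol v$, with measure $\gamma\mu$. Here $\|\boldsymbol v\|^2=2$, $\|\boldsymbol v\|_\infty\to0$ in probability, and the batch $\boldsymbol P$ is independent of $\boldsymbol v$ and the family jointly.*

**Proof** For (ii), generate the batch as the $\lfloor\zeta n\rfloor$ smallest of $n$ independent uniform variables. Let $\boldsymbol P'$ select those below $\zeta$. The two selections differ in $O(\sqrt n)$ places in expectation, so exchangeability gives $\mathbb E\|(\boldsymbol P-\boldsymbol P')\boldsymbol v\|^2=O(n^{-1/2})$.

We may therefore take $\xi_i=\eta_iv_i$, with the $\eta_i$ independent, bounded, centered and of variance $\gamma$. Put $\boldsymbol M=q(\boldsymbol G)$. Conditionally on $\boldsymbol v$ and the family,

$$\mathbb E(\boldsymbol e_a^T\boldsymbol{M\xi})^2\le\gamma\|\boldsymbol{Me}_a\|^2\|\boldsymbol v\|_\infty^2,$$

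$$\mathbb E\|\boldsymbol{M\xi}\|_4^4\le C\sum_i\Big(\sum_kM_{ik}^2v_k^2\Big)^2\le C\|\boldsymbol M\|^4\|\boldsymbol v\|_\infty^2,$$

$$\operatorname{Var}(\boldsymbol\xi^T\boldsymbol{M\xi})\le C\sum_{i,k}M_{ik}^2v_i^2v_k^2\le C\|\boldsymbol M\|^2\|\boldsymbol v\|_\infty^2 .$$

Also $\mathbb E\,\boldsymbol\xi^T\boldsymbol{M\xi}=\gamma\sum_iM_{ii}v_i^2\to2\gamma\int q\,d\mu$. This proves (ii).

For (i), $\boldsymbol{Ah}\sim N(0,2\boldsymbol G/n)$. The corresponding three conditional moments are $O_{\Pr}(1/n)$, and the mean is $\frac2n\operatorname{tr}(\boldsymbol{MG})\to2\int\lambda q\,d\mu$. ∎

Write $\boldsymbol w_t$ for the residual at $\boldsymbol x_t$, and set

$$\theta_t=\mathcal L(\boldsymbol x_t)^{-1/2},\qquad\boldsymbol v_t=\theta_t\boldsymbol w_t,\qquad\boldsymbol\xi_t=(\boldsymbol P_t/\zeta-\boldsymbol I)\boldsymbol v_t .$$

We will see that the event $\boldsymbol w_t=\boldsymbol 0$ has vanishing probability. On it, take $\theta_t=0$ and let $\boldsymbol v_t$ be any fixed vector of squared norm 2.

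For a gradient-based method, solving the triangular recursion gives

$$\boldsymbol w_t=-p_t(\boldsymbol G)\boldsymbol b+\sum_{j<t}\mathcal L(\boldsymbol x_j)^{1/2}S_{tj}(\boldsymbol G)\boldsymbol\xi_j .$$

Since $p_t(0)=1$, we have $\Psi(t)>0$. Induction with Lemma 8(ii) gives $\mathcal L(\boldsymbol x_t)\to\Psi(t)$ and $\|\boldsymbol v_t\|_\infty\to0$. We now treat oracle algorithms.

*Step 1: reduction to a span.* Put $\tilde{\boldsymbol x}_t=\boldsymbol{Qx}_t$ and $\tilde{\boldsymbol g}_t=\boldsymbol{Qg}_t=\boldsymbol A^T\boldsymbol P_t\boldsymbol w_t$. After the seed, reveal $\tilde{\boldsymbol x}_t,\boldsymbol P_t,\boldsymbol g_t$ in this order for $t=0,1,\dots$. Each use of $\boldsymbol Q$ applies $\boldsymbol Q$ or $\boldsymbol Q^T$ to a vector already determined. So, given the past, $\boldsymbol Q$ is uniform among the orthogonal matrices consistent with the revealed images.

Consequently, the component of $\tilde{\boldsymbol x}_t$ orthogonal to $\operatorname{span}\{\tilde{\boldsymbol x}_j,\tilde{\boldsymbol g}_j:j<t\}$ is zero or has a uniform direction in that orthogonal complement. On an enlarged probability space, it is a multiple of the projection of a vector $\boldsymbol h_t\sim N(0,2\boldsymbol I_d/n)$ independent of the past. Thus

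$$\tilde{\boldsymbol x}_t\in\operatorname{span}\{\boldsymbol h_0,\dots,\boldsymbol h_t,\tilde{\boldsymbol g}_0,\dots,\tilde{\boldsymbol g}_{t-1}\}.$$

The vector $\boldsymbol A\tilde{\boldsymbol g}_j$ is a multiple of $\boldsymbol G(\boldsymbol v_j+\boldsymbol\xi_j)$. So when $\boldsymbol w_t\ne\boldsymbol0$ there are random coefficients with

$$\boldsymbol v_t=-\theta_t\boldsymbol b+\sum_{j\le t}\alpha_{tj}\boldsymbol{Ah}_j-\sum_{j<t}C_{tj}\boldsymbol G(\boldsymbol v_j+\boldsymbol\xi_j).\tag{15}$$

*Step 2: tightness.* We prove by induction on $t$ that the family $\boldsymbol b,\boldsymbol{Ah}_0,\dots,\boldsymbol{Ah}_t,\boldsymbol\xi_0,\dots,\boldsymbol\xi_{t-1}$ is flat and that the coefficients in (15) are tight. Flatness at $t=0$ is Lemma 8(i).

Assume flatness at time $t$ and tightness at earlier times. Let $\boldsymbol w(\boldsymbol k)$ be the right side of (15) with an arbitrary coefficient vector $\boldsymbol k$. Substituting the earlier equations writes it as $\sum_aq_a(\boldsymbol G)\boldsymbol e_a$ over the flat family, with polynomials of bounded degree. Uniformly in $\boldsymbol k$,

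$$\tfrac12\|\boldsymbol w(\boldsymbol k)\|^2=\sum_a\int q_a^2\,d\mu_a+o_{\Pr}(1)\|\boldsymbol k\|^2 .$$

The sum is a quadratic form in $\boldsymbol k$ that depends continuously on the earlier coefficients. It is positive definite. Indeed, if $j$ is the largest index with $C_{tj}\ne0$, then the polynomial multiplying $\boldsymbol\xi_j$ is $-C_{tj}\lambda$. If all $C_{tj}$ vanish, the remaining coefficients multiply distinct members of the family.

By tightness of the earlier coefficients, the least eigenvalue of this form is bounded below in probability. The residual $\boldsymbol w_t$ has the form $\boldsymbol w(\boldsymbol k)$ with first coefficient 1, so it is nonzero with probability tending to one. Since $\|\boldsymbol v_t\|^2=2$, the coefficients in (15) are tight. Flatness then gives $\|\boldsymbol v_t\|_\infty\to0$. Lemma 8 adds $\boldsymbol\xi_t$ and $\boldsymbol{Ah}_{t+1}$ to the family, completing the induction.

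*Step 3: admissibility.* Solving (15) gives

$$\boldsymbol v_t=-q_t(\boldsymbol G)\boldsymbol b+\sum_{j<t}S_{tj}(\boldsymbol G)\boldsymbol\xi_j+(\text{polynomials in }\boldsymbol G\text{ applied to the }\boldsymbol{Ah}_j),$$

with $\boldsymbol S$ and $\boldsymbol q$ as in Definition 6. By flatness and tightness, these terms are asymptotically orthogonal. Since $\frac12\|\boldsymbol v_t\|^2=1$, inequality (7) holds up to $o_{\Pr}(1)$. Its left side is continuous in $(\boldsymbol\theta,\boldsymbol C)$, so every limit is admissible. ∎

#### 2.3.3. PROOF OF PROPOSITION 2.3

We may assume $\theta_T>\sqrt{\Lambda_T}$. Fix $\varrho$ strictly between these two numbers. By (7) and (8), $|q_T|<\varrho$ on $\Sigma$, whereas $q_T(0)=\theta_T$. In particular, $q_T$ is not constant.

For $|\omega|\ge\varrho$, let $z_1(\omega),\dots,z_T(\omega)$ be the roots of $q_T(z)=\omega$ with multiplicity, padded with copies of $\infty$ if $\deg q_T<T$. They all lie in $X$. Write $\langle\cdot\rangle$ for the average over $|\omega|=\varrho$.

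*Step 1: closing the loop.* Primes denote restriction to the indices $0,\dots,T-1$. Let $\boldsymbol c^T$ and $\boldsymbol\sigma^T$ be the first $T$ entries of the last rows of $\boldsymbol C$ and $\boldsymbol S$. Then

$$\boldsymbol\sigma^T=-\lambda\boldsymbol c^T\boldsymbol S',\qquad q_T=\theta_T-\lambda\boldsymbol c^T\boldsymbol S'\boldsymbol\theta' .$$

For $|\omega|=\varrho$, define

$$\boldsymbol C_\omega=\boldsymbol C'-\frac{\boldsymbol\theta'\boldsymbol c^T}{\theta_T-\omega}.$$

The rank-one determinant and inversion formulas give

$$\det(\boldsymbol I+\lambda\boldsymbol C_\omega)=\frac{q_T(\lambda)-\omega}{\theta_T-\omega},\qquad(\boldsymbol I+\lambda\boldsymbol C_\omega)^{-1}=\boldsymbol S'+\frac{\boldsymbol q'\boldsymbol\sigma^T}{\omega-q_T(\lambda)} .$$

By the first identity, the eigenvalues of $\boldsymbol C_\omega$ are $-1/z_i$. So for $\lambda\in\Sigma$, the eigenvalues of $(\boldsymbol I+\lambda\boldsymbol C_\omega)^{-1}-\boldsymbol I$ are $\lambda/(z_i-\lambda)$. Schur's inequality bounds the sum of their squared moduli by the squared Frobenius norm. Since

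$$\langle(\omega-q_T)^{-1}\rangle=0,\qquad\langle|\omega-q_T|^{-2}\rangle=(\varrho^2-q_T^2)^{-1},$$

the cross term averages to zero, and

$$\Big\langle\sum_i\frac{\lambda^2}{|z_i-\lambda|^2}\Big\rangle\le\|\boldsymbol S'-\boldsymbol I\|_F^2+\frac{\|\boldsymbol q'\|^2\|\boldsymbol\sigma\|^2}{\varrho^2-q_T^2}.\tag{16}$$

Let $F_t=\int q_t^2d\nu$. By (7), the first term on the right has $\mu$-integral at most $\gamma^{-1}\sum_{t<T}(1-F_t)$. By (7) and (8), on $\Sigma$,

$$\|\boldsymbol q'\|^2\le\Lambda_T\sum_{t<T}F_t,\qquad \varrho^2-q_T^2>\Lambda_T(1-F_T)\ge\Lambda_T\,\gamma\int\|\boldsymbol\sigma\|^2d\mu .$$

So the second term has integral at most $\gamma^{-1}\sum_{t<T}F_t$ over $\Sigma$. Integrating (16) yields

$$\Big\langle\sum_iU(z_i)\Big\rangle\le\frac T\gamma .\tag{17}$$

*Step 2: the obstacle solution as a certificate.* Fix $s>0$. By Definition 5, $W=U-V_s$ is subharmonic on $X$. Moreover $W\le U$, $W(\infty)=-V_s(\infty)$, and $W=s\log|z|+O(1)$ near $0$. Set

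$$h(\omega)=\sum_iW(z_i(\omega)).$$

Away from the finitely many critical values of $q_T$, the roots are locally holomorphic in $\omega$. Isolated singularities are removable for subharmonic functions that are bounded above. So $h$ is subharmonic on $D=\{|\omega|>\varrho\}\cup\{\infty\}$. It is continuous near $\partial D$, and $h(\infty)=-TV_s(\infty)$.

If $q_T-\theta_T$ vanishes to order $k$ at $0$, then $k$ roots have size of order $|\omega-\theta_T|^{1/k}$ as $\omega\to\theta_T$. Hence $h\le s\log|\omega-\theta_T|+O(1)$ there, and $h+s\,\mathcal G_D(\cdot,\theta_T)$ is also subharmonic on $D$. Its sub-mean inequality at $\infty$, together with (17), gives

$$-TV_s(\infty)+s\log\frac{\theta_T}{\varrho}\le\langle h\rangle\le\frac T\gamma .$$

Let $\varrho\downarrow\sqrt{\Lambda_T}$ and take the infimum over $s$. ∎

#### 2.3.4. PROOF OF PROPOSITION 2.4

A time-invariant method has $C_{tj}=a_{t-j}$ and $S_{tj}=S_{t-j}$. With $a(y)=\sum_{k\ge1}a_ky^k$, we have, as formal series,

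$$\widehat S_\lambda(y):=\sum_{k\ge0}S_k(\lambda)y^k=\frac1{1+\lambda a(y)},\qquad\sum_{t\ge0}p_t(\lambda)y^t=\frac{\widehat S_\lambda(y)}{1-y}.\tag{18}$$

Suppose the rate is at least $\log(1/\rho)$. For $0<\tau<1/\rho$, the sum $\sum_t\tau^{2t}\Psi(t)$ is finite and positive. Multiplying (3) by $\tau^{2t}$ and summing gives

$$\sum_t\tau^{2t}\int p_t^2\,d\nu<\infty,\qquad\gamma\sum_{k\ge1}\tau^{2k}\int S_k^2\,d\mu\le1 .\tag{19}$$

By (8), both series in (18) converge in $|y|<1/\rho$ for every $\lambda\in\Sigma$. Thus $\widehat S_\lambda(1)=0$, and $a$ continues meromorphically to that disc.

Set $f(y)=-1/a(y/\rho)$. Then $f(0)=\infty$ and $f(\rho)=0$. The function $\lambda/(f(y)-\lambda)=\widehat S_\lambda(y/\rho)-1$ is holomorphic in $\mathbb D$, so $f$ omits $\Sigma$. Letting $\tau\uparrow1/\rho$ in (19) gives (10).

Conversely, given $f$, define real coefficients by

$$\sum_{k\ge1}a_ky^k=-\frac1{f(\rho y)},\qquad c_{k,j}=-\frac{a_{k+1-j}}\zeta .$$

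By (10) and (18), the numbers $K_k=\gamma\rho^{-2k}\int S_k^2d\mu$ satisfy $\sum_{k\ge1}K_k\le1$. Also

$$\sum_t\rho^{-t}p_t(\lambda)y^t=\frac{\rho\,f(y)}{(\rho-y)(f(y)-\lambda)} .$$

This function is holomorphic and bounded in $\mathbb D$, uniformly in $\lambda\in\Sigma$, because $f(\rho)=0$ and $f$ stays away from $\Sigma$. So the numbers $F_t=\rho^{-2t}\int p_t^2d\nu$ are summable. By (3), $\psi_t=\rho^{-2t}\Psi(t)$ satisfies

$$\psi_t=F_t+\sum_{j<t}K_{t-j}\psi_j\le F_t+\max_{j<t}\psi_j .$$

By induction, $\psi_t\le\sum_{j\le t}F_j\le C$. ∎

### 2.4. Proof of Theorem 4

*Time-invariant methods.* By Proposition 2.4, it suffices to show that every $\rho$-disc $f$ has $1-\rho\le C\zeta/\log^2\kappa$.

By (10), there is $\lambda\in[\kappa,2\kappa]$ for which $F=\lambda/(f-\lambda)$ has $\|F\|_{H^2}^2\le2/\gamma$. Since $F(0)=0$, Cauchy–Schwarz gives

$$|F(y)|^2\le\frac{2y^2}{\gamma(1-y^2)}\qquad(0\le y<1).$$

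Put $y_1=\sqrt{\gamma/(\gamma+8)}$. On $[0,y_1]$ we have $|F|\le\frac12$, and hence $|f|\ge\kappa$. Therefore $\rho>y_1$. Also $1-y_1\le8/(\gamma+8)\le8\zeta$.

Let $g$ be the Green function of $\widehat{\mathbb C}\setminus[1,2]$ with pole at $\infty$, so that $g(z)=\log(1+|z|)+O(1)$. The function $H(z)=g(z)-g(z/\kappa)$ is harmonic on $X$, including at $\infty$. For an absolute constant $C_0$,

$$H(0)=0,\qquad -C_0<H<\log\kappa+C_0,\qquad H\ge\log\kappa-C_0\ \text{ on }\{|z|\ge\kappa\}.$$

For large $\kappa$, choose $y_2\in(y_1,\rho)$ with $H(f(y_2))=\frac12\log\kappa$.

By Harnack's inequality, the values of a positive harmonic function on $\mathbb D$ at $0\le y<y'<1$ differ by a factor of at most $2(1-y)/(1-y')$. Apply this to $\log\kappa+C_0-H\circ f$ at $y_1,y_2$, and to $C_0+H\circ f$ at $y_2,\rho$. We obtain

$$1-\rho\le\frac{C(1-y_2)}{\log\kappa}\le\frac{C(1-y_1)}{\log^2\kappa}\le\frac{C\zeta}{\log^2\kappa}.$$

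*A periodic method.* Average $M=\lceil100/\zeta\rceil$ gradients per update, so that $\gamma/M\le0.01$. A period consists of one update with $\eta=\frac12$, followed by $k=\lceil3\log\kappa\rceil$ updates with $\eta=1/(2\kappa)$.

Let $\psi_1,\psi_2$ be the masses of $\nu_t$ on the lower and upper clusters, scaled to sum to one at the start of the period. By (11), the long step leaves $\psi_1\le0.26$ and $\psi_2\le1.01\kappa^2$. Each short step gives new masses

$$\psi_1^+\le\psi_1+0.01\kappa^{-2}(\psi_1+\psi_2),\qquad\psi_2^+\le\tfrac14\psi_2+0.01(\psi_1+\psi_2).$$

The quantity $\psi_1+\psi_2/(10\kappa^2)$ is at most $0.361$ after the long step. It grows by a factor of at most $1+\kappa^{-2}$ per short step. So for large $\kappa$ we have $\psi_1\le0.4$ throughout the short steps. Then $\psi_2^+\le0.26\,\psi_2+0.004$, and $\psi_2\le0.1$ at the end of the period.

Thus $\Psi$ is at least halved every $M(k+1)\le C\zeta^{-1}\log\kappa$ queries. Within a period it grows by a factor of at most $2\kappa^2$. The rate is therefore at least $c\zeta/\log\kappa$. ∎

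### 2.5. Proof of Formula (5)

Here $\lambda\,d\mu$ is the semicircle probability law with center $1+1/\phi$ and radius $2/\sqrt\phi$. Parametrize $X$ by $z=1+1/\phi+(y+1/y)/\sqrt\phi$ with $y\in\mathbb D$. Expanding $1/(z-\lambda)$ in Chebyshev polynomials of the second kind gives

$$U=\frac{|y|^2\,(1+\phi+2\sqrt\phi\operatorname{Re}y)}{1-|y|^2}.$$

The point $z=0$ corresponds to $y_0=-\min(\sqrt\phi,1/\sqrt\phi)$. In the coordinate $\tilde y=(y-y_0)/(1-y_0y)$, the function $U$ equals $|1-\phi|\,|\tilde y|^2/(1-|\tilde y|^2)$ plus a harmonic function. So $m$ is radial, and uniqueness makes $\Omega_s$ a disc $\{|\tilde y|<\tau\}$. For $\tau>|y_0|$,

$$r(s)=\log\frac\tau{|y_0|},\qquad E(s)=|1-\phi|\Big(\frac{\tau^2}{1-\tau^2}-\frac{y_0^2}{1-y_0^2}\Big).$$

Solving $E(s)=\zeta/(1-\zeta)$ and using $R(\zeta)=r(s)$ gives (5). ∎
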